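# The Price of a Smaller Dictionary for Generic Atomic Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a representation in $\mathbb R^d$ combines $K\le d/2$ of $M$ generic atomic directions at a time, with every combination possible. How many terms does a dictionary of only $m<M$ vectors need to describe it exactly? Peng, Kleinberg, and Garg prove a lower bound of about $d(1-m/M)$ and suggest that it can be improved. We raise it to $d(1-(m/M)^K)$, with no assumption on the smaller dictionary. For $m>d$ and $M\gg d$, we construct dictionaries matching this bound up to a factor $1+\epsilon$ and an additive $O_\epsilon(K)$. The lower bound follows from an exact recovery principle: for product-weighted supports, $K\ge2$, and $m>d$, the only dictionaries minimizing the expected number of signed terms consist of the $m$ most prevalent atoms. The same law locates, to within about $d$ columns, the size at which the squared loss of stable dictionaries can vanish. This last result assumes random atoms, uniform supports, fixed $K$, and all other parameters proportional to $d$.

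## 1 Introduction

In the atomic theory of Peng, Kleinberg, and Garg [1], a language model represents an input $x$ as
$$f(x)=Az(x),$$
where the $M$ columns of $A\in\mathbb R^{d\times M}$ are *atoms* and $z(x)$ is nonnegative and $K$-sparse. The atoms earn their name through rigidity. A competing dictionary with $m<M$ columns must use more terms per input, and we call this number of terms its *description length* $k$.

Two results in [1] quantify rigidity when $z$ explores every support and the competitor has a lower restricted isometry property. Their Theorem 1 gives $k\ge2K$. Their Theorem 4, which goes back to Sitharam, Tarifi, and Wang [2, 3], gives
$$k\ge 1+(d-1)\left(1-\frac mM\right)\tag{1}$$
for almost every $A$, and hence $m>M/2$. Bound (1) uses only that each atom has a short description on its own. The authors of [1] remark that combinations of atoms should yield more.

We determine how much more. For generic atoms, the trade-off between size and description length is
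$$\frac kd\approx1-\left(\frac mM\right)^{K}.\tag{2}$$
Three results make this precise.

1. **An exact lower bound (Theorem 1).** When supports are drawn with product weights, no dictionary has a shorter average exact description than the $m$ most prevalent atoms. For $K\ge2$ and $m>d$, no other dictionary does equally well. Uniform weights give "$\ge$" in (2).
2. **A matching construction (Theorem 2).** When $m>d$ and $M/d$ is large, one dictionary attains (2) on every support, up to a factor $1+\epsilon$ and $O_\epsilon(K)$ extra terms.
3. **A threshold for squared loss (Theorem 3).** Take random atoms, uniform supports, fixed $K$, and $M,m,k$ proportional to $d$. Below the size given by (2), stable dictionaries have loss bounded away from zero. About $d$ columns above it, a stable dictionary has loss zero.

For example, let $d=4096$ and $K=64$, and shrink the dictionary by one percent. The bounds of [1] require $k\ge128$, while ours requires $k>1970$. In general, their conclusion $m>M/2$ becomes $m>2^{-1/K}M$, and the constant $2^{-1/K}$ is best possible.

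## 2 Overview

Write $\rho=m/M$ in this section.

**Paying for one atom at a time.** The atoms have about $dM$ degrees of freedom, and the competitor has about $dm$. Coefficients must supply the difference, so a typical atom needs about $(1-\rho)d$ terms. This is (1).

Now take the quotient of $\mathbb R^d$ by the span of the columns used for that atom. About $\rho d$ dimensions remain, and the other atoms are still nearly generic there. The same count shows that a second atom consumes a $1-\rho$ fraction of what remains. After $K$ atoms, at most $\rho^Kd$ dimensions are left.

**Handling ambiguous descriptions.** In an arbitrary dictionary, an atom may have many descriptions, and the best one may depend on the other active atoms. So "the columns used for an atom" is not well defined. We instead take the intersection of *all* spans of columns that contain the atom. Our main lemma shows that the parameter count survives in the quotient by any such intersection. The count is tight enough to identify the optimal dictionaries.

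**Spreading the cost.** Keeping $m$ atoms is optimal on average, but a support containing a discarded atom then costs $d$ terms. To even this out, we discard different information in different coordinates. In coordinate $j$, the dictionary reproduces a $\rho$ fraction of the atoms correctly, and a basis vector $e_j$ corrects the rest. A support pays for $e_j$ once, however many of its atoms need it. If corrections are placed nearly independently, each support pays for about a $1-\rho^K$ fraction of the basis.

## 3 Theoretical Results

Throughout, $2K\le d\le m\le M$. For an index set $S$, let $A_S$ be the corresponding columns of $A$. As in [1], an *$(m,k,\gamma)$-dictionary* is a matrix $B\in\mathbb R^{d\times m}$ with unit columns, together with a nonnegative $k$-sparse code $u$, such that $\|Bv\|\ge\gamma\|v\|$ for all $2k$-sparse $v$. We call this last property *stability*. It forces $k\le d/2$.

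**Definition 1.** The matrix $A$ is *generic* if, after some positive rescaling of its columns, its entries are algebraically independent over $\mathbb Q$.

Almost every $A$ with unit columns is generic. Any $d$ columns of a generic matrix are linearly independent.

**Definition 2.** For any $B\in\mathbb R^{d\times m}$, the *description length* of a support $S\subseteq[M]$ is
$$k_B(S)=\min\{|T|:\operatorname{span}(A_S)\subseteq\operatorname{span}(B_T)\},$$
with $k_B(S)=\infty$ if there is no such $T$.

Outside finitely many proper subspaces, every point of $\operatorname{span}(A_S)$ needs exactly $k_B(S)$ columns of $B$ when signed coefficients are allowed. The code $z$ is *$K$-rich* [1] if, on each support of size $K$, its values are not confined to finitely many proper subspaces. So if $z$ is $K$-rich and $Az(x)=Bu(x)$ for all $x$ with $u$ being $k$-sparse, then $k\ge k_B(S)$ for every $K$-set $S$.

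**The lower bound.** We use the support law from the simulations in [1, Appendix G], with arbitrary weights $\omega_1\ge\dots\ge\omega_M>0$. A $K$-set $S$ has probability proportional to $\omega_S=\prod_{i\in S}\omega_i$. Atoms of larger weight are more prevalent.

**Theorem 1 (Exact Recovery for Description Length).** *Let $A$ be generic and draw $S$ with product weights. Every $B\in\mathbb R^{d\times m}$ satisfies*
$$\mathbb E\,k_B(S)\ge K+(d-K)\Pr\big[S\not\subseteq[m]\big].$$
*Equality holds for $B=A_{[m]}$. If $K\ge2$ and $m>d$, equality holds only when the columns of $B$ are nonzero multiples of $m$ distinct atoms of largest weight.*

The competitor need not be stable, and the weights need not decay.

**Corollary 1 (Generic Rigidity).** *Let $A$ be generic and $z$ be $K$-rich. Suppose $Az(x)=Bu(x)$ for all $x$, where $B\in\mathbb R^{d\times m}$ is arbitrary and $u$ is $k$-sparse. Then*
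$$k\ \ge\ K+(d-K)\left(1-\binom mK\Big/\binom MK\right)\ >\ d\left(1-\left(\frac mM\right)^K\right).$$
*In particular, $k\le d/2$ implies $m>2^{-1/K}M$. Also, if $m<M$ and $d\ge4K$, then $k\ge2K$.*

At $K=1$, the first inequality is (1). The last sentence shows that, for generic atoms, the doubling bound of [1] does not need a stable competitor.

**The matching construction.**

**Theorem 2 (Sharpness).** *For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$, with the following property. Suppose $m>d$ and $M\ge Cd$. For almost every $A$, there is $B\in\mathbb R^{d\times m}$ with any $d$ columns independent, such that every nonnegative $K$-sparse combination of atoms is a nonnegative combination of at most*
$$k\le(1+\epsilon)\,d\left(1-\left(\frac mM\right)^K\right)+CK$$
*columns of $B$.*

The term $CK$ is of lower order whenever $d/K$ and $d(M-m)/M$ tend to infinity. If $k\le d/2$, normalizing $B$ gives an $(m,k,\gamma)$-dictionary for some $\gamma>0$. For fixed $K$, every ratio $m/M>2^{-1/K}$ is therefore attained once $d$ and $M/d$ are large.

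**The threshold for squared loss.** Theorem 1 uses exact reconstruction, and Theorem 2 does not control $\gamma$. The next result removes both caveats in the proportional regime. It concerns the objective of [1],
$$\mathcal L(B,u)=\mathbb E\|f(x)-Bu(x)\|^2.$$

**Theorem 3 (The Loss Threshold).** *Fix $K\ge1$, $\lambda>1$, $\rho\in(1/\lambda,1)$, and $\kappa\in(0,1/2)$. Let $M=\lfloor\lambda d\rfloor$, $m=\lfloor\rho M\rfloor$, and $k=\lfloor\kappa d\rfloor$. Draw the atoms independently and uniformly from the unit sphere. Let the support of $z$ be a uniform $K$-set, with independent uniform coefficients in $(0,1)$.*

*(a) If $\rho<(1-\kappa)^{1/K}$, then for every $\gamma\in(0,1)$ there is $\delta>0$ such that, with probability tending to one as $d\to\infty$, every $(m,k,\gamma)$-dictionary has loss at least $\delta$.*

*(b) If $\rho>(1-\kappa)^{1/K}+1/\lambda$, then there is $\gamma>0$ such that, with probability tending to one as $d\to\infty$, some $(m,k,\gamma)$-dictionary has loss zero.*

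*Neither $\delta$ in (a) nor $\gamma$ in (b) depends on $d$.*

The difficulty in (a) is that $k$ is much larger than $K$, so different points of one atomic span may use different columns. We add the atoms at rapidly decreasing scales. Stability keeps most previously used columns active, and a covering argument shows that each new atom needs its share of new ones.

## 4 Discussion

**Rigidity and identifiability.** The closest earlier results are (1) and the incidence theory behind it [2, 3], which treats isolated points (our case $K=1$). Our proof builds on their parameter count. The new steps are to repeat it modulo intersections of spans and to match the outcome with a construction. Uniqueness theorems for sparse coding [4, 5, 6] fix the description length at $K$ and concern dictionaries large enough to hold all the atoms. Mulayoff and Michaeli [7] study the size needed to approximate all of $\mathbb R^d$.

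**The recovery principle.** For near-optimal squared loss and prevalences proportional to $i^{-\alpha}$ with $\alpha>1$, [1] guarantees a recovered prefix of length $\Omega(m^{1-1/\alpha})$ and suggests that exact optimality might give more. Theorem 1 gives the whole prefix of length $m$, but for a different objective. It does not settle their question for squared loss.

**Sources of the techniques.** Writing a matrix as a lower-rank matrix plus sparse corrections is the idea behind Valiant's upper bound on matrix rigidity [8]. The expression $1-\rho^K$ arises from random overlaps as in decentralized coded caching [9], and our recursion resembles the analysis of greedy coverage [10]. We obtain nonnegativity by choosing adjacent pairs, as in Gale's evenness condition [11]. Theorem 3(a) borrows two steps from [1, Appendix B]: passing from average to pointwise error, and comparing the codes of nearby points.

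**Limitations.** Structured atoms may be more compressible than generic ones. The constant $\delta$ from our proof is very small, so Theorem 3 does not predict losses at practical accuracy. We have not determined the best additive term in Theorem 2 or closed the gap $1/\lambda$ in Theorem 3.

## A Proof of Theorem 1 (Exact Recovery)

Rescale $A$ so that its entries are algebraically independent. We may assume that $B$ spans $\mathbb R^d$, since otherwise some support has infinite description length.

A *flat* is the span of a set of columns of $B$. A subspace is *closed* if it is an intersection of flats. Let $\operatorname{cl}(X)$ be the smallest closed subspace containing $X$. Then $k_B(S)\ge\dim\operatorname{cl}(A_S)$.

**Lemma 1 (Counting in a quotient).** *If $L$ is closed and has codimension $n\ge1$, then*
$$\sum_{i=1}^M\operatorname{codim}\operatorname{cl}(L\cup\{a_i\})\le m(n-1)+d-n.$$

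*Proof.* Every proper flat is an intersection of flats of dimension $d-1$. To see this, take a basis of columns for it and extend to a basis of columns for $\mathbb R^d$. Hence $L=\ker\Phi$ for an $n\times d$ matrix $\Phi$, each row of which vanishes on $d-1$ independent columns of $B$. Scale each row of $\Phi$ to have an entry equal to $1$.

Suppose $q$ columns of $B$ lie in $L$, and let $r\le\min(q,d-n)$ be their rank. Each row of $\Phi$ vanishes on these $q$ columns and on at least $d-1-r$ others. Rescale each column $b\notin L$ so that $\Phi b$ has an entry equal to $1$. This changes no flat.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $\Phi$ and $\Phi B$. Discarding the entries known to be $0$ or $1$, we bound its transcendence degree:
$$\begin{aligned}\operatorname{trdeg}\mathbb F&\le n(d-1)+n\big(m-q-(d-1-r)\big)-(m-q)\\&=m(n-1)+nr-(n-1)q\\&\le m(n-1)+r\ \le\ m(n-1)+d-n.\end{aligned}$$

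A flat $\operatorname{span}(B_T)$ that contains $L$ equals $\Phi^{-1}(\operatorname{span}(\Phi B_T))$, so it is defined by linear equations over $\mathbb F$. The same holds for $V_i=\operatorname{cl}(L\cup\{a_i\})$, which is an intersection of such flats. Thus $V_i$ has a basis with entries in $\mathbb F$, and $a_i$ is a real combination of these $\dim V_i$ vectors.

Adjoining the coefficients of these combinations to $\mathbb F$ gives a field containing every entry of $A$. Therefore $dM\le\operatorname{trdeg}\mathbb F+\sum_i\dim V_i$, which is the claim. ∎

For $|S|\le K$, define
$$\psi(S)=\frac{\operatorname{codim}\operatorname{cl}(A_S)}{d-|S|}\in[0,1].$$
Note that $\psi(\varnothing)=1$, and that if $\psi(S)=0$ then $\psi$ vanishes on all supersets of $S$.

**Lemma 2.** *If $|S|=j<K$, then*
$$\sum_{i\notin S}\psi(S\cup\{i\})\le(m-j)\psi(S).$$
*The inequality is strict if $m>d$ and $0<\psi(S)<1$.*

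*Proof.* Both sides vanish if $\psi(S)=0$. Otherwise, apply Lemma 1 to $L=\operatorname{cl}(A_S)$, with $n=(d-j)\psi(S)$. Each $i\in S$ contributes $n$ to the sum there, so
$$\begin{aligned}(d-j-1)\sum_{i\notin S}\psi(S\cup\{i\})&\le(m-j-1)n-(m-d)\\&=(d-j-1)(m-j)\psi(S)-(m-d)(1-\psi(S)).\end{aligned}$$
Both claims follow. ∎

Fix $J$ with $|J|\le K$, and let $X_j$ be the sum of $\psi(S)$ over $j$-sets $S\supseteq J$. Summing Lemma 2 gives $(j+1-|J|)X_{j+1}\le(m-j)X_j$. Since $X_{|J|}\le1$,
$$\sum_{S\supseteq J,\ |S|=K}\psi(S)\le\binom{m-|J|}{K-|J|}.\tag{3}$$

**The inequality.** Let $\theta=\omega_m$ and $\nu_i=\max(\omega_i-\theta,0)$, so that $\nu_i=0$ for $i>m$. Write $\nu_J=\prod_{i\in J}\nu_i$. Then
$$\omega_S\le\prod_{i\in S}(\theta+\nu_i)=\sum_{J\subseteq S\cap[m]}\theta^{K-|J|}\nu_J,$$
with equality when $S\subseteq[m]$. By (3),
$$\sum_{|S|=K}\omega_S\psi(S)\le\sum_{J\subseteq[m],\ |J|\le K}\theta^{K-|J|}\nu_J\binom{m-|J|}{K-|J|}=\sum_{S\subseteq[m],\ |S|=K}\omega_S.\tag{4}$$
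The bound follows because $k_B(S)\ge d-(d-K)\psi(S)$. The dictionary $A_{[m]}$ attains it, since it uses $K$ terms when $S\subseteq[m]$ and at most $d$ otherwise.

**The equality case.** Suppose equality holds, $K\ge2$, and $m>d$. Then $k_B(S)=d-(d-K)\psi(S)$ for every $K$-set $S$. The term $J=\varnothing$ has a positive coefficient in (4), so (3) is tight for $J=\varnothing$. Hence Lemma 2 is tight for every set of size less than $K$.

Tightness at singletons gives $\psi(\{i\})\in\{0,1\}$. Tightness at $\varnothing$ then shows that $R=\{i:\psi(\{i\})=1\}$ has size $m$. Only subsets of $R$ have positive $\psi$, so tightness of (3) forces $\psi(S)=1$ for every $K$-set $S\subseteq R$.

For these sets $k_B(S)=K$, so $\operatorname{span}(A_S)=\operatorname{span}(B_{T(S)})$ for a $K$-set $T(S)$. Distinct sets $S$ have distinct spans. Thus $T$ is a bijection from the $K$-subsets of $R$ to those of $[m]$. In particular, any $K$ columns of $B$ are independent.

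Each column $b$ therefore lies in $\operatorname{span}(A_S)$ for at least $\binom{m-1}{K-1}$ of the sets $S\subseteq R$. Since $2K\le d$, it has a unique $K$-sparse expansion in the atoms. If that expansion has $s\ge1$ terms, then $b$ lies in exactly $\binom{m-s}{K-s}$ of these spans. As $m>K$, this forces $s=1$.

So each column is a multiple of an atom in $R$, and no two are parallel. Finally, equality in (4) says that $\sum_{S\subseteq R}\omega_S=\sum_{S\subseteq[m]}\omega_S$, with sums over $K$-sets. Such a sum is strictly increasing in each of its weights, so $R$ consists of $m$ atoms of largest weight. ∎

**Proof of Corollary 1.** Use uniform weights and $\binom mK/\binom MK\le(m/M)^K$ for the displayed bounds.

For the last claim, suppose $k<2K$. Let $|S|<K$, and let $L=\operatorname{cl}(A_S)$ have codimension $n$. Then $d-n\le2K-1$, so $d\ge4K$ gives $d-n<n-1$. The bound in Lemma 1 is therefore less than $(m+1)(n-1)\le M(n-1)$. Hence some atom raises the dimension of the closure by at least two. Repeating this $K$ times from $S=\varnothing$ gives $k\ge2K$, a contradiction. ∎

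## B Proof of Theorem 2 (Sharpness)

We first compress one block of atoms.

**Lemma 3 (Compressing a block).** *Let $N\ge g\ge1$ and $h=2g-1$. Take a basis $e_1,\dots,e_d$, and $2N$ vectors grouped into $N$ pairs. Let each of $H_1,\dots,H_d$ be a set of $g$ pairs. There are $2N-h$ new vectors such that each given vector is a nonnegative combination of at most $2g$ new vectors and those $e_j$ for which $H_j$ contains its pair.*

*Proof.* Number the given vectors $a_0,\dots,a_{2N-1}$, with pairs $\{2s,2s+1\}$. Identify $\mathbb R^{2N}$ with the polynomials in $\xi$ of degree less than $2N$.

Let $H$ be a set of $g$ pairs, with indices $i_0<\dots<i_h$. Then $i_l\equiv l\pmod 2$. A polynomial $w$ is divisible by $(1+\xi)^h$ exactly when $\sum_iw_i(-1)^iQ(i)=0$ for every polynomial $Q$ of degree less than $h$. By Lagrange interpolation, the solutions supported on $H$ form the line spanned by
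$$w_{i_l}=\frac{(-1)^{i_l}}{\prod_{l'\ne l}(i_l-i_{l'})}.$$
Each of these coefficients has sign $(-1)^l(-1)^{h-l}=(-1)^h$. So the line is spanned by a polynomial $\pi_H$ that has positive coefficients on $H$, the first of which is $1$.

For $w$ supported on $H$ and $\deg c<2N-h$, consider the linear map
$$(w,c)\longmapsto(f,t)=\big(w+(1+\xi)^hc,\ w_{i_0}\big).\tag{5}$$
Its kernel is trivial by the preceding paragraph. Both sides have dimension $2N+1$, so it is an isomorphism. With $f$ fixed, increasing $t$ by one adds $\pi_H$ to $w$. Hence there is $\Lambda=\Lambda(N,g)$ such that $w$ has nonnegative coefficients whenever $t\ge\Lambda\|f\|$.

Let $f_j$ list the $j$th coordinates of the given vectors in the basis $e_1,\dots,e_d$. Choose $t_j\ge\Lambda\|f_j\|$, and invert (5) with $H=H_j$ to get $(w_j,c_j)$. The new vectors are $b_r=\sum_jc_{jr}e_j$ for $0\le r<2N-h$. Comparing coefficients of $\xi^i$ gives
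$$a_i=\sum_jw_{ji}e_j+\sum_r\binom h{i-r}b_r,$$
and the second sum has at most $h+1=2g$ nonzero terms. ∎

Next we choose the sets $H_j$. Let $\varphi(p)=1-(1-p)^K$ for $p\le1$, and $\varphi(p)=1$ for $p>1$. This function is nondecreasing and concave, and
$$\varphi(cp+p')\le c\,\varphi(p)+Kp'\qquad(c\ge1,\ p,p'\ge0).\tag{6}$$
If $g\le N-K$, a uniform $g$-subset of $[N]$ misses a given set of $s\le K$ elements with probability
$$\prod_{l=0}^{s-1}\left(1-\frac g{N-l}\right)\ge\left(1-\frac g{N-K}\right)^s.\tag{7}$$

**Lemma 4 (Placing the corrections).** *Let $0<\epsilon<1$ and $g=\lceil4/\epsilon^2\rceil$. For all $N\ge g$ and all $K,d$, there are $g$-subsets $H_1,\dots,H_d$ of $[N]$ such that every set of at most $K$ elements meets at most $(1+\epsilon)d\varphi(g/N)+O_\epsilon(K)$ of them.*

*Proof.* Put $p=g/N$.

If $Kp\le\epsilon$, take successive intervals of length $g$ around the cycle $[N]$. Each element is in at most $dp+1$ sets. This suffices because $\varphi(p)\ge Kp(1-Kp/2)\ge Kp/(1+\epsilon)$.

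If $Kp\ge1/\epsilon$, then $\varphi(p)\ge1-e^{-1/\epsilon}\ge1/(1+\epsilon)$, so any sets work.

Otherwise, $K/N<\epsilon/4$ and $N/K<g/\epsilon$. Choose the sets independently and uniformly. By (6) and (7), the number $X$ that meet a fixed $K$-set has mean at most
$$d\varphi\big(g/(N-K)\big)\le\mu:=(1+\epsilon/3)d\varphi(p).$$
With $s=\ln(1+\epsilon/2)$, we have $\mathbb Ee^{sX}\le e^{\epsilon\mu/2}\le e^{s(1+\epsilon/2)\mu}$. Thus $\Pr[X\ge(1+\epsilon/2)\mu+t]\le e^{-st}$. There are at most $(eg/\epsilon)^K$ sets of size $K$, so a union bound succeeds with $t=O_\epsilon(K)$. Finally, $(1+\epsilon/2)(1+\epsilon/3)\le1+\epsilon$. ∎

**Finishing the proof.** Assume $\epsilon<1$ and $m<M$; if $m=M$, take $B=A$. Take $g$ from Lemma 4 and $h=2g-1$. Choose $C$ large enough that $M/(M-d)\le1+\epsilon$, and put
$$q=\left\lceil\frac{M-m}h\right\rceil,\qquad N=\left\lfloor\frac{M-d}{2q}\right\rfloor,\qquad p'=\frac{2gq}{M-d}.$$
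Then $p'\le(1+\epsilon)^2(1-m/M+h/M)$. By (6),
$$d\varphi(p')\le(1+\epsilon)^2\big(d\varphi(1-m/M)+Kh\big).\tag{8}$$

If $N<g$, then $p'>1$ and the left side of (8) is $d$. Since $m>d$, we can take $m$ vectors in general position whose nonnegative span is $\mathbb R^d$. By Carathéodory's theorem, $d$ terms suffice for every vector.

If $N\ge g$, use the first $d$ atoms as the basis in Lemma 3. From the other atoms form $q$ blocks of size $2N$. Compress each block, using the same sets $H_j$ from Lemma 4. Keep the basis and the leftover atoms as columns. This gives $M-qh\le m$ columns.

Any $K$ atoms occupy at most $K$ pair positions in $[N]$. Also $g/N\le(1+1/N)p'\le(1+\epsilon)p'$. Together these atoms therefore use at most
$$(1+\epsilon)^2d\varphi(p')+O_\epsilon(K)+2gK$$
columns, with nonnegative coefficients. In both cases, (8) gives the stated bound after decreasing $\epsilon$ by a constant factor.

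It remains to check general position in the second case. Allow the atoms arbitrary lengths and fix the basis. By (5), the map from the other atoms and the parameters $t_j$ of all blocks to the leftover atoms and new vectors is linear and onto. So some $d$ columns are dependent only on a null set of inputs. By Fubini's theorem, for almost every $A$, almost every choice of the parameters avoids this set. In particular, some sufficiently large choice does. Add unused columns in general position to reach size $m$. ∎

## C Proof of Theorem 3 (the Loss Threshold)

Matrix norms are operator norms. We use four published facts.

- **(F1)** For $0<\eta\le1$, the rank-$n$ orthogonal projections of $\mathbb R^d$ have an $\eta$-net of size at most $(c/\eta)^{n(d-n)}$, where $c$ is absolute [12].
- **(F2)** If $a$ is a uniform unit vector and $Q$ is an orthogonal projection of rank $r\ge1$, then $\Pr[\|Qa\|\le t]\le(edt^2/r)^{r/2}\le e^{d/2}t^r$ [13, Lemma 2.2].
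- **(F3)** A $d\times O(d)$ matrix with independent, centered, uniformly subgaussian entries has norm $O(\sqrt d)$ with probability $1-o(1)$ [14, Theorem 4.4.5].
- **(F4)** If independent real variables $X_i$ have densities at most $D$ and $\sum s_i^2=1$, then $\sum s_iX_i$ has density at most $\sqrt2D$ [15, Theorem 1.2].

### C.1 Below the threshold

The following lemma replaces Lemma 1.

**Lemma 5 (Approximate counting).** *Fix $0<\epsilon<1$ and $\beta,R\ge1$. There is $\eta>0$ such that the following holds with probability $1-o(1)$, simultaneously for all $P$ and $Z$ as below.*

*Let $P$ be an orthogonal projection of rank $n$. Let $Z=PZ$ have $m'$ columns, with $\|Z\|\le\beta$ and $m'+d-n\le m+\epsilon d$. Then there are at least $\epsilon M$ atoms $a_i$ for which every $w$ with $\|w\|\le R$ and $\|Pa_i-Zw\|\le\eta$ has more than*
$$s:=(1-\rho)n-3\epsilon d$$
*nonzero entries.*

*Proof.* Take $\eta\le1/3$. Implied constants will not depend on $\eta$. Fix $n$ and $m'$, and assume $s\ge0$, since otherwise there is nothing to prove.

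Approximate $P$ within $\eta$ by a projection $P'$ from (F1). The matrix $P'Z$ lies in a ball of radius $\beta$ in the $nm'$-dimensional space of matrices with columns in the range of $P'$. Approximate it within $\eta/R$ by a matrix $Z'$ from a net of that ball of size at most $(3\beta R/\eta)^{nm'}$. The number of pairs $(P',Z')$ is at most
$$e^{O(d^2)}\eta^{-n(d-n+m')}\le e^{O(d^2)}\eta^{-\rho nM-\epsilon dM}.$$

If the conclusion fails for $(P,Z)$, then for more than $(1-\epsilon)M$ atoms, $P'a_i$ is within $3\eta$ of a span of at most $s$ columns of $Z'$. Such a span has codimension at least $n-s$ in the range of $P'$. For a fixed pair $(P',Z')$ and a fixed atom, (F2) bounds the probability of this event by $2^{m'}e^{d/2}(3\eta)^{n-s}$.

The atoms are independent. Since $n-s=\rho n+3\epsilon d\le d$, we have
$$(1-\epsilon)M(n-s)\ge\rho nM+2\epsilon dM.$$
A union bound over sets of atoms, net pairs, and $(n,m')$ gives failure probability at most $e^{O(d^2)}\eta^{\epsilon dM}$. This tends to zero for a small constant $\eta$. ∎

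**Constants.** Choose $\epsilon>0$ with $\rho^K+6K\epsilon<1-\kappa$. Apply Lemma 5 with $\beta=\sqrt{\lambda/\epsilon}$ and $R=2/\gamma$, and assume its conclusion holds. Choose $0<\theta\le1/2$ with
$$2\theta(1+\beta)\le\eta,\qquad(4\theta/\gamma)^2\le\epsilon.$$
Set
$$\ell=\lceil1/\epsilon\rceil,\qquad\alpha=\theta^{2K\ell+1},\qquad\delta_0=\left(\frac\alpha2\right)^2\left(\frac\alpha{2K}\right)^K,\qquad\delta=\frac{\epsilon^K\delta_0}2.$$

Suppose an $(m,k,\gamma)$-dictionary $(B,u)$ has loss less than $\delta$. For $y\in\mathbb R^d$, let $v(y)$ minimize $\|y-Bv\|$ over signed $k$-sparse vectors, with $v(0)=0$.

**Most tuples are accurate.** Call $(i_1,\dots,i_K)\in[M]^K$ *accurate* if $\|y-Bv(y)\|\le\alpha$ for every $y=\sum_lz_la_{i_l}$ with $z\in[0,1]^K$. This error is $K$-Lipschitz in $z$ for the maximum norm. If it exceeds $\alpha$ somewhere, it exceeds $\alpha/2$ on a subcube of side $\alpha/(2K)$.

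An inaccurate tuple with distinct entries therefore has conditional loss at least $\delta_0$. Only an $o(1)$ fraction of tuples have repeated entries. By Markov's inequality, fewer than $\epsilon^KM^K$ tuples are inaccurate when $d$ is large.

**A tree of expensive tuples.** Let $Y$ be spanned by the left singular vectors of $B$ with singular values above $\beta$. The squared singular values sum to $m\le\lambda d$, so $\dim Y\le\epsilon d$. Define
$$\mathcal N(y,t)=\{l:|v_l(y)|>t/\sqrt d\}.$$

We build a tree of depth $K$. Each node at depth $j$ carries a point $y_j$ and a scale $r_j$, starting with $y_0=0$ and $r_0=1$. At depth $j<K$, choose $r_{j+1}\in\{r_j\theta^2,r_j\theta^4,\dots,r_j\theta^{2\ell}\}$ so that
$$\big|\mathcal N(y_j,\theta r_{j+1})\setminus\mathcal N(y_j,r_{j+1}/\theta)\big|\le\epsilon d.\tag{9}$$
This is possible because the $\ell$ candidate sets are disjoint subsets of a support of size at most $d$.

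Put $F_j=\mathcal N(y_j,\theta r_{j+1})$. Let $P$ project onto $(Y+\operatorname{span}(B_{F_j}))^\perp$, and let $Z$ consist of the columns of $PB$ outside $F_j$. Then $\|PB\|\le\beta$, the rank of $P$ is $n\ge d-|F_j|-\epsilon d$, and $m'=m-|F_j|$. So Lemma 5 applies. For each of the at least $\epsilon M$ atoms $a_i$ it supplies, create a child with $y_{j+1}=y_j+r_{j+1}a_i$. At a leaf, let $F_K$ be the support of $v(y_K)$.

The leaves give at least $\epsilon^KM^K$ distinct tuples, so one of them is accurate. We follow the path to that leaf.

**The support grows at each step.** Fix $j<K$, and let $a_i$ be the atom added at this step. Write $r=r_{j+1}$, $\Delta=(v(y_{j+1})-v(y_j))/r$, and $G=\mathcal N(y_{j+1},\theta r)$. Then $G\subseteq F_{j+1}$. Since $\alpha\le\theta r$, accuracy and stability give
$$\|a_i-B\Delta\|\le2\theta,\qquad\|\Delta\|\le2/\gamma.$$

First we count the new coordinates. Outside $F_j\cup G$, each of the two codes has at most $d$ nonzero entries, all of size at most $\theta r/\sqrt d$. So that part of $\Delta$ has norm at most $2\theta$. Let $w$ be the part of $\Delta$ on $G\setminus F_j$. Since $P$ annihilates $B_{F_j}$,
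$$\|Pa_i-Zw\|\le2\theta+2\beta\theta\le\eta.$$
The choice of $a_i$ now gives
$$|G\setminus F_j|>(1-\rho)(d-|F_j|)-4\epsilon d.$$

Next we count the lost coordinates. Each $l\in\mathcal N(y_j,r/\theta)\setminus G$ has $|\Delta_l|\ge1/(2\theta\sqrt d)$. There are at most $(4\theta/\gamma)^2d\le\epsilon d$ such coordinates. With (9), this gives $|F_j\setminus G|\le2\epsilon d$.

Combining the two counts,
$$d-|F_{j+1}|\le\rho(d-|F_j|)+6\epsilon d.$$
Since $F_0=\varnothing$ and $|F_K|\le k$, we get $1-\kappa\le\rho^K+6K\epsilon$. This contradicts the choice of $\epsilon$ and proves (a). ∎

### C.2 Above the threshold

**The construction.** Choose $p$ with $(1-\kappa)^{1/K}<1-p<\rho-1/\lambda$. Take a large constant $N$, and set $g=\lfloor pN\rfloor$ and $h=2g-1$. Then
$$1-\frac h{2N}<\rho-\frac1\lambda,\qquad\left(1-\frac g{N-K}\right)^K>1-\kappa.\tag{10}$$

Rescale the atoms by independent positive factors so that their entries are independent standard Gaussians. Split them into blocks of size $2N$, and apply Lemma 3 with the standard basis. Add independent Gaussian dummy atoms to complete the last block, and add dummy blocks until there are at least $m$ columns. By (10), the true atoms use only the first $m$ columns when $d$ is large.

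In each row of each block, independently choose $H$ uniformly and set $t=\Lambda\|f\|+U$, with $U$ uniform on $[0,1]$. All coefficients are then nonnegative.

By (7) and independence across blocks, a fixed $K$-set of atoms needs $e_j$ with probability at most $1-(1-g/(N-K))^K<\kappa$. The choices for different $j$ are independent. Hoeffding's inequality and a union bound over at most $M^K$ supports show that, with probability $1-o(1)$, each support needs at most $k-2gK$ basis vectors. It therefore needs at most $k$ columns in all, and the loss is zero.

**The distribution of the columns.** Let $\Gamma$ be the matrix of new columns divided by $\sqrt d$. It remains to prove stability of $[I\ \ \Gamma]$. All constants below are independent of $d$.

The pair $(f,t)$ has density at most $c_1\exp(-c_2\|(f,t)\|^2)$. A bound of this form is preserved by invertible linear maps, marginalization, and finite mixtures. By (5), it also holds for the vector $c$ produced in each row of each block. These vectors are independent and identically distributed, and we draw two consequences.

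First, we can write
$$\Gamma=d^{-1/2}\mathbf 1\mu^\top+\Gamma_0,$$
where $\mu$ has bounded entries and $\Gamma_0$ is centered. Grouping the columns of $\sqrt d\,\Gamma_0$ by position within a block gives $2N-h$ matrices with independent subgaussian entries. By (F3), $\|\Gamma_0\|\le\beta$ for some constant $\beta$, with probability $1-o(1)$. On this event, all columns of $\Gamma$ have bounded norm.

Second, fix $c_0>0$ and vectors $y,v$ with $\|v\|\ge c_0$. The projections of $c$ onto unit vectors have uniformly bounded densities. By (F4), each coordinate of $\sqrt d\,\Gamma v$ has bounded density, and these coordinates are independent. Comparing with the volume of a ball of radius $\tau\sqrt d$ gives
$$\Pr\big[\|y+\Gamma v\|\le\tau\big]\le(c_3\tau)^d,\tag{11}$$
where $c_3$ may depend on $c_0$.

**Stability.** Let $(y,v)$ be a $2k$-sparse unit vector, and assume $\|\Gamma_0\|\le\beta$. By Cauchy–Schwarz, $y$ has distance at least $\sqrt{1-2\kappa}\,\|y\|$ from $\operatorname{span}(\mathbf 1)$. Hence
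$$\|y+\Gamma v\|\ge\sqrt{1-2\kappa}\,\|y\|-\beta\|v\|.$$
Choose $c_0>0$ small enough that the right side is at least $c_0$ whenever $\|v\|<c_0$.

Classify the vectors with $\|v\|\ge c_0$ by their support, their nearest point in a $\tau$-net of the unit sphere on that support, and the value $\lfloor\mu^\top v/\tau\rfloor$. Since $\|\mu\|=O(\sqrt d)$, there are at most $e^{O(d)}\tau^{-2k-1}$ classes. Within a class, the images $y+\Gamma v$ differ by at most $(2\beta+3)\tau$.

The classes do not depend on $\Gamma_0$. Fix one representative of each. By (11), the probability that some representative has an image of norm at most $(2\beta+4)\tau$ is at most $e^{O(d)}\tau^{d-2k-1}$. Since $\kappa<1/2$, this tends to zero for a small constant $\tau$.

Thus, with probability $1-o(1)$, every $2k$-sparse unit vector has an image of norm at least $\min(c_0,\tau)$. Keep the first $m$ columns and normalize them. Their norms are bounded above, so normalization lowers the stability constant by at most a constant factor. It preserves the supports and signs of the codes. This proves (b). ∎
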